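# The Exact Outlier Tolerance of Innovation Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Innovation Search (iSearch) is a robust PCA method that ranks data points by the values of linear programs. For $n_i$ random inliers in an $r$-dimensional subspace of $\mathbb R^{M_1}$ and $n_o$ random outliers, the main theorem of Rahmani and Li lets $n_o$ grow linearly with $n_i$. We determine where the method actually fails. In high dimension we find two sharp thresholds with exact constants: one for ranking every inlier ahead of every outlier, and one for recovering the subspace. When $r/M_1$ is bounded away from one, both occur when $n_o\log n_o$ is of order $M_1n_i^2/r$. Thus $2r$ inliers suffice to recover a subspace of dimension $r=M_1/2$ among order $M_1^2/\log M_1$ outliers. We also prove a finite-sample guarantee free of data-dependent quantities, and we find the exact critical exponent for separation in fixed dimension.

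## I. Introduction

Principal Component Analysis (PCA) fits a subspace by least squares, so points from outside the subspace can spoil the fit. Robust PCA seeks the subspace despite such points. This paper concerns the model in which whole columns of the data are corrupted.

**Data Model 1.** Up to an unknown permutation of its columns, the data matrix is $D=[B\ \ A]\in\mathbb R^{M_1\times M_2}$. The $n_i$ columns of $A$, the inliers, lie in an $r$-dimensional subspace $\mathcal U$. The $n_o$ columns of $B$, the outliers, do not.

The iSearch method of Rahmani and Li [1] gives the column $d_j$ the Innovation Value $1/\phi(d_j)$, where
$$\phi(u)=\min\{\|D^Tc\|_1:\ u^Tc=1\}.\tag{1}$$
We call $\phi(d_j)$ the *score* of $d_j$. We say that *separation* holds if every inlier has a larger score than every outlier. The main theorem of [1] is a sufficient condition for separation with uniformly distributed data. We analyze the same algorithm under the same distribution.

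**Summary of Contributions.**

- Theorem 1 is a finite-sample guarantee. For $r\le M_1/2$ and $\log n_o\lesssim M_1\ll n_o$, it lowers the required number of inliers from order $r+n_o\sqrt{r/M_1}$ to order $r+\sqrt{rn_o\log(M_2)/M_1}$.
- Theorem 2 gives sharp thresholds for separation and for exact recovery whenever $n_o\gg M_1$ and $M_1-r\gg\log n_o$. This range includes both bounded rank and $r/M_1\to1$.
- Theorem 3 gives the critical order of $n_i$ in fixed dimension. Its exponent depends only on the codimension of $\mathcal U$.

### A. Notation

We write $k=M_1-r$ and $L=\log M_2$. The norm $\|\cdot\|$ is Euclidean, $P$ is the orthogonal projector onto $\mathcal U$, and $\theta_j$ is the angle between $d_j$ and $\mathcal U$. The letter $C$ denotes positive constants that may change between lines. They are absolute unless stated otherwise. The symbols $O_P$ and $o_P$ denote orders in probability.

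Let $\mu_p=\mathbb E|x(1)|$ for $x$ uniform on $\mathbb S^{p-1}$. Then $\sqrt{2/\pi}\le\sqrt p\,\mu_p\le1$, and $\sqrt p\,\mu_p\to\sqrt{2/\pi}$. Define
$$R=n_o\mu_{M_1},\qquad S=n_i\mu_r,\qquad h(c)=\|D^Tc\|_1 .$$

## II. Related Works

See [5] for a survey. For fixed dimensions, the guarantees for the convex relaxation of [6] and the algorithm of [7] are linear in $n_i$. The same is true of Tyler's estimator, whose sharp transition lies at $n_o=n_ik/r$ [8].

Uniform outliers contribute equally, on average, to every direction. Maunu, Zhang and Lerman [9] use this to handle any fixed outlier fraction in large samples. Zhu et al. [10] use it to show that the nonconvex Dual Principal Component Pursuit problem tolerates order $n_i^2/(rM_1\log^2M_1)$ outliers. We borrow this cancellation. Uniform deviation bounds alone lose a factor of order $M_1/L$ in $n_o$, and most of our work goes into recovering that factor and the constant.

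When $r\ll M_1$, other detectors tolerate more outliers than iSearch. Thresholding inner products allows $\log M_2$ of order $M_1/r$ [12], and sparse representation allows $M_2$ up to about $\min\{M_1(n_i/r)^{M_1/(Cr)},e^{\sqrt{M_1}/C}\}$ [11]. When $r$ and $n_i$ are proportional to $M_1$, however, all the guarantees above allow only $O(M_1)$ outliers. Theorem 2 allows order $M_1^2/\log M_1$.

### A. Review of Innovation Search

Problem (1) originated in subspace clustering [4]. Algorithm 1 shows its use in [1]. The optional projection onto the span of the data does not change the scores, so we omit it.

> **Algorithm 1: iSearch [1]**
> 1. Scale the columns of $D$ to unit norm.
> 2. Compute the score of every column from (1).
> 3. Collect columns in decreasing order of score until they span $r$ dimensions. Output their span.

Theorem 1 of [1] has three conditions, which involve the norms of the optimal directions and the number of outliers orthogonal to them. These norms are at least one, so the third condition requires
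$$\frac{n_i}{\sqrt{2\pi r}}-\sqrt{n_i}>\frac{n_o}{\sqrt{M_1}}+4\sqrt{n_o}.\tag{2}$$
The later paper [2] treats a quadratic version of (1). Its condition is also linear in $n_o$, since it requires $n_i\gtrsim n_or^2/M_1^2$. We know of no earlier superlinear guarantee or converse for iSearch.

### B. Connection and Contrast to Coherence Pursuit

Coherence Pursuit [3], in its $\ell_1$ form, ranks the columns by $h(d_j)$. This is the cost of the feasible point $c=d_j$ in (1). Lemma 9 shows that, near the threshold, the leading random part of $\phi(d_j)$ is the centered value of $h(d_j)$. The proof does not need the two scores to be close. It shows that their difference concentrates.

## III. Proposed Approach

**Assumption 1.** The columns are independent. The inliers are uniform on $\mathcal U\cap\mathbb S^{M_1-1}$ and the outliers are uniform on $\mathbb S^{M_1-1}$. Also, $2\le r<M_1$, $n_i\ge r$ and $n_o\ge1$.

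### A. An Illustrative Example

Suppose that $h$ were equal to its mean $R\|c\|+S\|Pc\|$. An inlier would score $R+S$. A point at angle $\theta$ from $\mathcal U$, with $S\tan\theta\le R$, would score
$$\rho(R,S,\theta)=S\cos\theta+\sqrt{R^2-S^2\sin^2\theta}.\tag{3}$$
The gap is at least $S(1-\cos\theta)$, however large $R$ is. It therefore has to exceed only the fluctuations of the scores. In contrast to the analysis in [1], we never need an optimal direction to be orthogonal to $\mathcal U$.

For the actual data, we first minimize $h$ over all directions orthogonal to one plane through $d_j$. Symmetry and convexity determine the mean of the resulting planar function precisely enough to use (3).

### B. Building the Basis

Almost surely, any $r$ columns are linearly independent and no outlier lies in $\mathcal U$. Hence Algorithm 1 outputs $\mathcal U$ if the $r$-th largest inlier score exceeds the largest outlier score. It fails if the reverse strict inequality holds. Separation implies exact recovery, but the two events can have different thresholds.

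## IV. Theoretical Studies

Complete proofs are in the Appendix.

### A. A Finite-Sample Guarantee

For $\delta\in(0,1)$, define
$$\mathcal E_i=2\sqrt{n_i}+\sqrt{\frac{2n_i\log(1/\delta)}{r-1}},\qquad \mathcal E_o=2\sqrt{n_o}+\sqrt{\frac{2n_o\log(1/\delta)}{M_1-1}},$$
$$\mathcal F=\sqrt{\frac{n_oL}{M_1}}+\min\Big\{\sqrt{\frac{n_iL}{r}},\ \mathcal E_i\Big\},\qquad \vartheta=\frac{k}{eM_1}\Big(\frac{\delta}{n_o}\Big)^{2/k}.$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Under Assumption 1, consider the condition*
$$S(R+S)\,\vartheta>4\mathcal E(R+\mathcal E).\tag{4}$$

*(a) If (4) holds with $\mathcal E=\mathcal E_i+\mathcal E_o$, then separation and exact recovery hold with probability at least $1-5\delta$.*

*(b) If $n_o\ge C_0M_1$ and (4) holds with $\mathcal E=C_0\mathcal F$, then they hold with probability at least $1-3\delta-1/M_2$.*

**Proof Sketch.** With probability at least $1-\delta$, all outliers have $\sin^2\theta_j\ge\vartheta$. Condition (4) makes the resulting gap survive an error of size $\mathcal E$ in the cost. Part (a) bounds this error on the whole sphere. Part (b) bounds it on only $M_2$ circles.

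Condition (4) follows from $S\vartheta>4\mathcal E$. Bounding a minimum by a geometric mean gives
$$\min\{\sqrt{n_iL/r},\,\mathcal E_i\}\le C_\delta\big(S\sqrt L\big)^{1/2}.\tag{5}$$
Suppose that $\delta$ is fixed, $r/M_1$ is bounded away from one, and $\log n_o\lesssim M_1$. Then $\vartheta$ is of constant order. Part (a) needs $n_i\gtrsim r+\sqrt{rn_o}$, which removes the linear term of (2). Part (b) needs only $n_i\ge r$ and $n_i\gtrsim\sqrt{rn_oL/M_1}$.

### B. Sharp Thresholds in High Dimension

For a standard Gaussian vector $z$ and unit vectors $x,y$, the correlation of $|z^Tx|$ and $|z^Ty|$ is $\kappa(x^Ty)$, where
$$\kappa(t)=\frac{2}{\pi-2}\big(\sqrt{1-t^2}+t\arcsin t-1\big).$$

**Definition 1.** Let $W_p$ be the centered Gaussian field on $\mathbb S^{p-1}$ with covariance $\kappa(x^Ty)$. Set $\omega_p(s)=\mathbb E\max_{j\le s}W_p(x_j)$, where the $x_j$ are independent, uniform on $\mathbb S^{p-1}$, and independent of $W_p$.

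**Theorem 2.** *Consider a sequence of problems satisfying Assumption 1, with $n_o/M_1\to\infty$ and $(M_1-r)/\log n_o\to\infty$. Fix $\epsilon>0$ and define*
$$T=\frac{n_i}{n_o}\,\mu_r\big(\sqrt{M_1}-\sqrt r\big)\sqrt{\frac{M_2}{1-2/\pi}},$$
$$T_{\rm sep}=\sqrt{2\log n_o}+\omega_r(n_i),\qquad T_{\rm rec}=\sqrt{2\log n_o}-\omega_r(\lfloor n_i/r\rfloor).$$

*(a) The probability of separation tends to $1$ if $T\ge T_{\rm sep}+\epsilon\sqrt{\log n_o}$. It tends to $0$ if $T\le T_{\rm sep}-\epsilon\sqrt{\log n_o}$.*

*(b) If $n_i\ge2r$, the same two statements hold for exact recovery, with $T_{\rm rec}$ in place of $T_{\rm sep}$.*

*(c) In (a) and (b), one may replace $\omega_r(s)$ by $\sqrt{2\log s}$ if $r/\log n_o\to\infty$, and by $0$ if $r/\log n_o\to0$.*

**Proof Sketch.** After a common shift and scaling, the inliers lead the outliers by $T$, and the extremes of the noise are those of the field in Definition 1. The best outlier gains $\sqrt{2\log n_o}$. The worst inlier loses $\omega_r(n_i)$, while the $r$-th best gains $\omega_r(\lfloor n_i/r\rfloor)$.

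For example, let $r/M_1\to\alpha\in(0,1)$, and let $n_i/r\ge2$ stay bounded. The critical numbers of outliers are then
$$n_o^{\rm sep}\sim\frac{(\alpha^{-1/2}-1)^2}{(1+\sqrt2)^2(\pi-2)}\,\frac{n_i^2}{\log n_i},\qquad n_o^{\rm rec}\sim\frac{(\alpha^{-1/2}-1)^2}{2(\pi-2)}\,\frac{n_i^2}{\log n_i}.$$
Between these values, iSearch misranks some points and still returns $\mathcal U$ exactly.

### C. Fixed Dimension

In fixed dimension some outliers come very close to $\mathcal U$, and this changes the exponent.

**Theorem 3.** *Fix $r$ and $M_1$, and let $n_o\to\infty$ under Assumption 1. Define*
$$\gamma=\min\Big\{\frac12+\frac2k,\ \frac23+\frac4{3k}\Big\}.$$
*The probability of separation tends to $1$ if $n_i/n_o^\gamma\to\infty$, and to $0$ if $n_i/n_o^\gamma\to0$.*

**Proof Sketch.** Success follows from Theorem 1(a). Below the threshold, the outliers nearest to $\mathcal U$ score almost like additional inliers, so exchangeability rules out separation.

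For $k=1,2,3,4$, the exponent is $2$, $4/3$, $10/9$ and $1$. With a fixed ratio $n_i/n_o$, separation therefore fails in codimension at most three and holds in codimension at least five.

## V. Numerical Example

The experiments of [1] report exact recovery with $M_1=100$, $r=4$, $n_o=3000$ and $n_i=40$. For these $M_1$, $r$ and $n_o$, condition (2) requires $n_i>2800$. In comparison, $T$ crosses $\sqrt{2\log n_o}\approx4.00$ between $n_i=38$ and $n_i=39$. Theorem 2 is asymptotic, so this is only a consistency check. We ran no new simulations.

## VI. Conclusion

We located the separation and recovery thresholds of iSearch in high dimension, and its separation exponent in fixed dimension. The converses concern iSearch only. For growing dimension with $n_o=O(M_1)$ or $k=O(\log n_o)$, we proved only the sufficient conditions of Theorem 1. The recovery threshold in fixed dimension also remains open.

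# Appendix

## VII. Proofs of the Main Results

Define
$$X_A(c)=\|A^Tc\|_1-S\|Pc\|,\qquad X_B(c)=\|B^Tc\|_1-R\|c\|,\qquad X=X_A+X_B.$$
Let $Z_A$ and $K_A$ be the suprema of $|X_A(c)|$ and $\|A^Tc\|_1$ over $\|c\|\le1$. Define $Z_B$ and $K_B$ likewise. We first collect known facts.

**Lemma 4.**

*(a) (Log-Sobolev inequality on spheres, tensorized [13].) If $f(A,B)$ is $\ell_A$-Lipschitz in $A$ and $\ell_B$-Lipschitz in $B$ for the Frobenius norm, then*
$$\mathbb P[f-\mathbb Ef>t]\le e^{-t^2/(2v)},\qquad v=\frac{\ell_A^2}{r-1}+\frac{\ell_B^2}{M_1-1}.$$

*(b) (Symmetrization and contraction, as in [6].) For either sign, $\mathbb E\sup_{\|c\|\le1}\pm X_A(c)\le2\sqrt{n_i}$. Hence*
$$\mathbb P[Z_A>2\sqrt{n_i}+t]\le2e^{-(r-1)t^2/(2n_i)}.$$
*The same holds for $B$, with $n_o$ and $M_1$. In particular $\mathbb EK_A\le4S$, and $\mathbb EK_B\le4R$ if $n_o\ge M_1$.*

*(c) ([14, Lemma 2.2].) For an outlier and $0<\beta<1$, $\mathbb P[\sin^2\theta_j\le\beta k/M_1]\le(\beta e^{1-\beta})^{k/2}$. For $\beta>1$, the upper tail obeys the same bound.*

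*(d) ([15].) If $d$ is uniform on the unit sphere of a $p$-dimensional subspace, then $|d^Tx|-|d^Ty|$ has sub-Gaussian norm at most $C\|x-y\|/\sqrt p$. A centered sum of $n$ independent such terms exceeds $C\|x-y\|\sqrt{nL/p}$ in absolute value with probability at most $M_2^{-5}$.*

*(e) (Sudakov–Fernique with an error term [16].) Suppose that centered Gaussian vectors $N,N'\in\mathbb R^s$ satisfy $\mathbb E(N_j-N_l)^2\le\mathbb E(N'_j-N'_l)^2+\beta$ for all $j,l$, with $\beta\ge0$. Then $\mathbb E\max_jN_j\le\mathbb E\max_jN'_j+\sqrt{\beta\log s}$.*

### A. Proof of Theorem 1

Call a subspace $\mathcal V$ *invariant* if $P\mathcal V\subseteq\mathcal V$. Given a unit vector $u\in\mathcal V$, call $y$ *feasible* if $y\in\mathcal V$ and $u^Ty=1$. A feasible $y$ satisfies $\|y-u\|^2=\|y\|^2-1$.

**Lemma 5.** *Let $\mathcal V$ be invariant, and let $u\in\mathcal V$ be a unit vector at angle $\theta<\pi/2$ from $\mathcal U$. In this lemma $R,S>0$ and $\xi\ge0$ are arbitrary. Let $g(y)=R\|y\|+S\|Py\|$, and let $H\ge0$ be positively homogeneous on $\mathcal V$.*

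*(a) If $H\le g+\xi\|\cdot\|$ and $S(R+S)\sin^2\theta>4\xi(R+\xi)$, then some feasible $y$ has $H(y)<R+S-\xi$.*

*(b) If $S\sin\theta<R$, then $g(y)\ge\rho(R,S,\theta)$ for all feasible $y$. If also $S\sin\theta\le R\cos\theta$, equality holds at a feasible $y$ of norm $R/\sqrt{R^2-S^2\sin^2\theta}$.*

*(c) If $H\ge g-\xi\|\cdot\|$ and $\xi+S\sin\theta\le R/2$, then every feasible $y$ with $H(y)\le R+S+\xi$ satisfies $\|y-u\|^2\le C(\xi+S\sin\theta)/R$.*

**Part (a).** By Lemma 4(b,c), the following hold with probability at least $1-5\delta$: $Z_A\le\mathcal E_i$, $Z_B\le\mathcal E_o$, and $\sin^2\theta_j\ge\vartheta$ for every outlier. Then $h(c)\ge(R+S-\mathcal E)\|Pc\|$ for all $c$. For an inlier, the constraint in (1) forces $\|Pc\|\ge1$, so its score is at least $R+S-\mathcal E$. Lemma 5(a), with $\mathcal V=\mathbb R^{M_1}$, $H=h$ and $\xi=\mathcal E$, shows that every outlier scores less.

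**Part (b).** A *split plane* is the span $\Pi$ of unit vectors $e_1\in\mathcal U$ and $e_2\in\mathcal U^\perp$. It is invariant. For each unit vector $u$, fix a measurable choice of a split plane $\Pi(u)\ni u$, and write $\Pi_j=\Pi(d_j)$. For $y\in\Pi$, define $H_\Pi(y)=\min_{v\perp\Pi}h(y+v)$. Then
$$\phi(d_j)=\min\{H_{\Pi_j}(y):\ y\in\Pi_j,\ d_j^Ty=1\}.\tag{6}$$

**Lemma 6.** *For $\eta\in(0,1/20]$ there is $C_\eta$ such that, if $n_o\ge C_\eta M_1$, the following event $\Omega_\eta$ has probability at least $1-M_2^{-3}$. For every invariant $\mathcal V$ and every unit $x\in\mathcal V$, each minimizer of $h(x+v)$ over $v\perp\mathcal V$ has $\|v\|\le\eta$.*

**Lemma 7.** *There is a function $\bar H$ such that $\mathbb EH_\Pi(y)=\bar H(y)$ for every fixed split plane $\Pi$ and $y\in\Pi$. It takes a constant value $\Lambda$ on the unit vectors of $\mathcal U$. If $\eta\in(0,1/20]$ and $n_o\ge C_\eta M_1$, there are numbers $R_\pm\in[(1-9\eta)R,R]$ and $S_\pm\in[(1-9\eta)S,S]$ with $R_-+S_-=R_++S_+=\Lambda$ and*
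$$R_-\|y\|+S_-\|Py\|\le\bar H(y)\le R_+\|y\|+S_+\|Py\|.$$

**Lemma 8.** *If $n_o\ge CM_1$, then with probability at least $1-2\delta-M_2^{-2}$,*
$$|H_{\Pi_j}(y)-\bar H(y)|\le C\mathcal F\|y\|\qquad\text{for all }j\text{ and }y\in\Pi_j.$$

Take $\eta=1/20$, and let $\xi=C\mathcal F$ be the error in Lemma 8. The events of Lemmas 6 and 8 and the angle bound hold together with probability at least $1-3\delta-1/M_2$.

Let $d_j$ be an inlier. Its span is invariant, so a minimizer of (1) has norm at most $2$ by Lemma 6. The projection $y$ of this minimizer onto $\Pi_j$ satisfies $1\le\|Py\|\le\|y\|\le2$. Hence $\phi(d_j)\ge H_{\Pi_j}(y)\ge\Lambda-2\xi$.

Let $d_j$ be an outlier, and choose $C_0$ so that $\mathcal E\ge8\xi$. Since $S_+\Lambda\ge S(R+S)/4$, condition (4) gives $S_+\Lambda\sin^2\theta_j>8\xi(R_++2\xi)$. Lemma 5(a), with parameters $R_+,S_+,2\xi$, yields $\phi(d_j)<\Lambda-2\xi$. ∎

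### B. Proof of Theorem 2

It suffices to treat subsequences along which $r/M_1\to\alpha\in[0,1]$ and $T/\sqrt L$ converges in $[0,\infty]$. We call $\alpha<1$ *Case I* and $\alpha=1$ *Case II*. Set
$$\sigma^2=\Big(1-\frac2\pi\Big)\frac{M_2}{M_1},\qquad\Delta=\sigma\sqrt L,\qquad G=\sigma T=S\Big(1-\sqrt{\frac r{M_1}}\Big)\frac{M_2}{n_o}.$$
Note that $\sigma\to\infty$, $G/\Delta=T/\sqrt L$, and $1-\sqrt{r/M_1}\asymp k/M_1$.

**Step 1: $T/\sqrt L\to\infty$.** All thresholds in the theorem are $O(\sqrt L)$, so only success has to be proved. We check Theorem 1(b) for each fixed $\delta$. Here $\vartheta\asymp k/M_1$.

In Case I, $S\gg\sqrt{n_oL/M_1}\ge\sqrt L$. If $n_i\le n_o$, this follows from $G\le2S$. If $n_i>n_o$, it follows from $S^2\gtrsim n_i^2/M_1$ and $n_i\gg L$. By (5), $\mathcal F=o(S)$, which gives (4).

In Case II, $\mathcal F=O(\Delta)$ and
$$S(R+S)\vartheta\asymp n_iM_2k/M_1^2\asymp GR\gg\Delta R.$$
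Also $GR/\Delta^2\asymp n_ik/(M_1L)$. This ratio is $\gtrsim k/\log n_o$ if $M_2\le n_o^2$, and $\gtrsim\sqrt{M_2}/L$ otherwise. It therefore diverges, and (4) holds.

**Step 2: consequences of $T=O(\sqrt L)$.** From now on $G=O(\Delta)$. Since $T\gtrsim n_i\sqrt{M_2}/n_o^2$, eventually $M_2\le n_o^{3/2}$. Hence
$$L\asymp\log n_o=o(k),\qquad\Delta=o(R).\tag{7}$$
In Case I, $S=O(\Delta)=o(R)$, and so $n_i=o(n_o)$. In Case II, $S/R\sim n_i/n_o$ and $1-\sqrt{r/M_1}\sim k/(2M_1)$. In both cases,
$$G\sim S\Big(1-\sqrt{\frac r{M_1}}\Big)+\frac{S^2k}{2RM_1}.\tag{8}$$
In particular $S^2k/M_1=o(R^2)$. By Lemma 4(c), with probability $1-o(1)$ and uniformly over the outliers,
$$\sin^2\theta_j\sim\frac k{M_1},\qquad1-\cos\theta_j\sim1-\sqrt{\frac r{M_1}},\qquad S\sin\theta_j=o(R).\tag{9}$$

Define the *active* columns to be the outliers in Case I and all columns in Case II. There are $(1-o(1))M_2$ of them, and each is uniform on a sphere of dimension $(1-o(1))M_1$. Let $\tilde D$ be their matrix. Put $\tilde X=X_B$ in Case I and $\tilde X=X$ in Case II. For every column, let $Y_j=\tilde X(d_j)/\sigma$.

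**Lemma 9.** *In the setting of Step 2,*
$$\max_j\Big|\frac{\phi(d_j)-\Lambda}{\sigma}+T\,\mathbf 1\{d_j\text{ is an outlier}\}-Y_j\Big|=o_P(\sqrt L).$$

**Lemma 10.** *Let $w=\mathbb E[\max_{j\le s}W_p(x_j)\mid x_1,\dots,x_s]$.*

*(a) The function $\omega_p$ is nondecreasing, and $0\le\omega_p(s)\le\min\{\sqrt{2\log s},C\sqrt p\}$.*

*(b) If $s\le M_2$, $M_2\to\infty$ and $L=o(p)$, then $\omega_p(s)=\sqrt{2\log s}+o(\sqrt L)$.*

*(c) We have $\operatorname{Var}w\le C\sqrt{\log s}$, and $\omega_p(qs)\le\omega_p(s)+C\sqrt q\,(\log2s)^{1/4}$ for integers $q\ge1$.*

**Lemma 11.** *In the setting of Step 2, let $I$ be a deterministic set of $s\ge1$ column indices. Suppose that they are all inliers, with $p=r$, or all outliers, with $p=M_1$. For either sign, $\max_{j\in I}\pm Y_j=\omega_p(s)+o_P(\sqrt L)$.*

**Step 3: separation.** By Lemmas 10(b) and 11, the largest $Y_j$ among the outliers is $\sqrt{2\log n_o}+o_P(\sqrt L)$. The smallest among the inliers is $-\omega_r(n_i)+o_P(\sqrt L)$. By Lemma 9, the smallest inlier score minus the largest outlier score is
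$$\sigma\big(T-T_{\rm sep}+o_P(\sqrt L)\big).$$
Together with (7), this proves (a).

**Step 4: recovery.** Let $Y^*$ be the $r$-th largest $Y_j$ among the inliers. Put $s=\lfloor n_i/(2r)\rfloor\ge n_i/(4r)$, and take $2r$ disjoint blocks of $s$ inliers. Fix $\epsilon'>0$. By Lemma 11, each block has maximum below $\omega_r(s)-\epsilon'\sqrt L$ with the same probability $o(1)$. By Markov's inequality, at most $r$ blocks do so with probability $1-o(1)$. On that event $Y^*\ge\omega_r(s)-\epsilon'\sqrt L$.

Conversely, the inlier values $Y_j$ are exchangeable. Thus, for one block $I$ and any $t$,
$$\mathbb P\big[\max_{j\in I}Y_j>t\big]\ge\big(1-(1-r/n_i)^s\big)\mathbb P[Y^*>t]\ge(1-e^{-1/4})\,\mathbb P[Y^*>t].$$
Hence $Y^*=\omega_r(s)+o_P(\sqrt L)$. Since $s\le\lfloor n_i/r\rfloor\le3s$, Lemma 10(c) lets us replace $s$ by $\lfloor n_i/r\rfloor$. So the $r$-th largest inlier score minus the largest outlier score is $\sigma(T-T_{\rm rec}+o_P(\sqrt L))$.

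By Section III-B, this proves (b). Part (c) follows from (7) and Lemma 10(a,b). ∎

### C. Proof of Theorem 3

Here constants may depend on $M_1$. Put $\Xi=n_i\sqrt{M_2}/n_o^{1+2/k}$. Then
$$\Xi\asymp\max\Big\{\frac{n_i}{n_o^{1/2+2/k}},\ \Big(\frac{n_i}{n_o^{2/3+4/(3k)}}\Big)^{3/2}\Big\}.$$
The two hypotheses therefore say that $\Xi\to\infty$ and $\Xi\to0$, respectively. Note also that $2/k\le\gamma\le1+1/k$.

**Success.** Fix $\delta$ in Theorem 1(a). The right side of (4) is $O(n_o\sqrt{M_2}+M_2)$, and the left side has order $n_iM_2n_o^{-2/k}$. The left side dominates because $\Xi\to\infty$ and $n_i\gg n_o^{2/k}$.

**Failure.** Fix $m$, and let $b_1,\dots,b_m$ be the outliers nearest to $\mathcal U$. Write $u_j=Pb_j/\|Pb_j\|$, and let $u_0$ be the first inlier. An outlier satisfies $\mathbb P[\sin\theta\le t]\gtrsim t^k$ for $t\le1$. So these $m$ outliers have $\sin\theta_j=O_P(n_o^{-1/k})$.

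Since $n_i=o(n_o^{1+1/k})$, both $S\sin\theta_j$ and $Z_A+Z_B=O_P(\sqrt{M_2})$ are $o_P(R)$. Let $c_j$ minimize (1) for $b_j$. Then $h(c_j)\le h(b_j)\le R+S+Z_A+Z_B$. Lemma 5(c) gives $\|c_j-b_j\|=o_P(1)$, and hence $\|c_j-u_j\|=o_P(1)$.

By Lemma 4(d) and Dudley's inequality [15], for $t\le1$,
$$\mathbb E\sup\{|X(c)-X(c')|:\ \|c\|,\|c'\|\le2,\ \|c-c'\|\le t\}\le Ct\sqrt{M_2\log(2/t)}.$$
Thus $X(c_j)=X(u_j)+o_P(\sqrt{M_2})$. Moreover,
$$R+S-\rho(R,S,\theta_j)\le S(1+S/R)\sin^2\theta_j=O_P(\Xi\sqrt{M_2}).$$
Lemma 5(b) now gives $\phi(b_j)\ge h(u_j)-o_P(\sqrt{M_2})$. Also $\phi(u_0)\le h(u_0)$.

Let $h'$ be the cost with the columns $u_0,b_1,\dots,b_m$ deleted. It differs from $h$ by at most $m+1$ on unit vectors. Separation therefore implies
$$h'(u_0)>h'(u_j)-o_P(\sqrt{M_2}),\qquad1\le j\le m.\tag{10}$$

Condition on all angles. The normalized projections of the columns onto $\mathcal U$ remain independent and uniform, so $h'(u_0),\dots,h'(u_m)$ are exchangeable. Given also $u_0,\dots,u_m$, the difference $h'(u_0)-h'(u_j)$ is a sum of independent centered terms bounded by one. Its variance is
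$$\frac{2(1-2/\pi)}{r}\big(1-\kappa(u_0^Tu_j)\big)\sum_l\cos^2\theta_l,$$
where the sum runs over the remaining columns. This sum is at least $M_2/C$ with probability $1-o(1)$. The factor $1-\kappa(u_0^Tu_j)$ has a fixed law and is almost surely positive, because $r\ge2$.

By the Berry–Esseen theorem, the difference lies in a given interval of length $o(\sqrt{M_2})$ with probability $o(1)$. Up to an event of probability $o(1)$, (10) thus makes $h'(u_0)$ the strict maximum of $m+1$ exchangeable variables. Hence separation has probability at most $1/(m+1)+o(1)$, and $m$ is arbitrary. ∎

## VIII. Proofs of the Intermediate Results

**Proof of Lemma 5.** (a) Let $a$ be the point of $\{a\in\mathcal U:\|a\|\le S\}$ nearest to $(R+S)u$. It is a multiple of $Pu$, so it lies in $\mathcal V$. The distance $\ell$ between these two points satisfies
$$\ell^2=\big((R+S)\cos\theta-S\big)_+^2+(R+S)^2\sin^2\theta\ge R^2+S(R+S)\sin^2\theta.$$
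Indeed, if $(R+S)\cos\theta\ge S$, then $\ell^2=R^2+2S(R+S)(1-\cos\theta)$. Otherwise $\sin^2\theta\ge1-\cos\theta>R/(R+S)$, which also gives the bound. Thus $\ell>R+2\xi$.

Put $x=((R+S)u-a)/\ell$. Either $Px=0$, or $\|a\|=S$ and $Px$ is a positive multiple of $a$. In both cases $x^Ta=S\|Px\|$. Hence
$$(R+S)\,u^Tx=\ell+S\|Px\|>H(x)+\xi.$$
Since $0<u^Tx\le1$, the vector $y=x/(u^Tx)$ works.

(b) Put $e_1=Pu/\cos\theta$ and $z=\rho u-Se_1$. Then $u^Tz=\sqrt{R^2-S^2\sin^2\theta}$ and $\|z\|=R$. For feasible $y$, we get $\rho=y^Tz+Sy^Te_1\le g(y)$. If $S\sin\theta\le R\cos\theta$, then $\rho\cos\theta\ge S$, so $Pz$ is a nonnegative multiple of $e_1$. Equality then holds at $y=z/(u^Tz)$.

(c) Feasibility gives $1\le\|Py\|+\|y\|\sin\theta$. Therefore
$$R+S+\xi\ge H(y)\ge S+(R-\xi-S\sin\theta)\|y\|.$$
So $\|y\|\le(R+\xi)/(R-\xi-S\sin\theta)$, and the claim follows. ∎

**Proof of Lemma 6.** Let $\zeta=\eta^2/20$. For $n_o\ge M_1$, the bounds on $\mu_p$ give
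$$\frac{R^2}{n_o}\gtrsim\frac{n_o}{M_1},\qquad\frac{(R+S)^2}{n_i}\ge\frac{4RS}{n_i}\gtrsim\frac{n_o}{M_1},\qquad\frac{r(R+S)^2}{n_i}\gtrsim n_i+\sqrt{n_o}\ge\sqrt{M_2}.$$
For large $C_\eta$, Lemma 4(b) then shows that $Z_B\le\zeta R$ and $Z_A\le\zeta(R+S)$, except with probability $4e^{-\zeta^2\sqrt{M_2}/C}\le M_2^{-3}$. Assume these two bounds.

Let $v$ be a minimizer. Invariance gives $Pv\perp\mathcal V$. Put $t=\|x+Pv\|=\sqrt{1+\|Pv\|^2}$. In the inequality $h(x+v)\le h(x+Pv)$, the inlier terms coincide. Hence
$$\|x+v\|\le\frac{1+\zeta}{1-\zeta}\,t\le2t.$$
Also $\|x+v\|\ge t$, and
$$\|P(x+v)\|-\|Px\|=\sqrt{\|Px\|^2+\|Pv\|^2}-\|Px\|\ge t-1.$$
Therefore
$$0\ge h(x+v)-h(x)\ge(R+S)\big(t-1-2\zeta(1+2t)\big),$$
which gives $t\le1/(1-6\zeta)$. Finally, $\|v\|^2=\|x+v\|^2-1\le(1-8\zeta)^{-2}-1\le20\zeta$. ∎

**Proof of Lemma 7.** For $\Pi=\operatorname{span}(e_1,e_2)$, define
$$f(\lambda,\nu)=\min_{v\perp\Pi}\big\{\|A^T(\lambda e_1+v)\|_1+\|B^T(\nu e_1+v)\|_1\big\},\qquad F=\mathbb Ef.$$
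By rotational invariance, $F$ does not depend on $\Pi$. The joint law of $(A,B)$ is unchanged if we reflect $A$ along $e_1$, or separately rotate $B$ within $\Pi$. Hence $\mathbb EH_\Pi(y)=F(\|Py\|,\|y\|)=:\bar H(y)$, and $\Lambda=F(1,1)$. The function $F$ is convex and positively homogeneous. It is $S$-Lipschitz in $\lambda$ and $R$-Lipschitz in $\nu$.

On $\Omega_\eta$, a minimizer for $f(1,1)$ has norm at most $\eta$. Using it as a trial point for $f(0,1)$ gives
$$f(0,1)-f(1,1)+\|A^Te_1\|_1\le2\eta K_A.$$
Off $\Omega_\eta$, the left side is at most $M_2$. Take expectations, and use $S\ge1$ and $M_2^{-2}\le\eta$, which holds for large $C_\eta$. This gives the first inequality below, and exchanging $A$ and $B$ gives the second:
$$\Lambda-F(0,1)\ge(1-9\eta)S,\qquad\Lambda-F(1,0)\ge(1-9\eta)R.$$

For $0<\lambda<1$, put
$$S_\lambda=\frac{F(1,1)-F(\lambda,1)}{1-\lambda},\qquad R_\lambda=\frac{F(\lambda,1)-F(\lambda,\lambda)}{1-\lambda}.$$
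Homogeneity gives $R_\lambda+S_\lambda=\Lambda$ and $F(\lambda,1)=\lambda\Lambda+(1-\lambda)R_\lambda$. Convexity and the Lipschitz bounds give
$$\Lambda-F(0,1)\le S_\lambda\le S,\qquad\Lambda-F(1,0)=\frac{F(\lambda,\lambda)-F(\lambda,0)}{\lambda}\le R_\lambda\le R.$$
Take $R_-=\inf_\lambda R_\lambda$, $R_+=\sup_\lambda R_\lambda$ and $S_\pm=\Lambda-R_\pm$. Continuity covers $\lambda\in\{0,1\}$. ∎

The next lemma handles the dependence of $\Pi_j$ on the data. Whenever we apply it, expectations are computed for a fixed plane and then evaluated at $\Pi_j$.

**Lemma 12.** *For each unit $u$, let $\Gamma(u)$ be a subset of the unit circle of $\Pi(u)$. Let $\Psi(D;u,x)$ be $CM_2$-Lipschitz in $x\in\Gamma(u)$, and suppose that replacing one column of $D$ changes it by at most $C$. Suppose also that $\mathbb P[|\Psi|>t]\le CM_2^{-5}$ for each fixed $(u,x)$. Then, with probability $1-O(M_2^{-3})$, we have $|\Psi(D;d_j,x)|\le t+O(1)$ for all $j$ and all $x\in\Gamma(d_j)$.*

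**Proof.** Replace column $j$ of $D$ by an independent copy, which changes $\Psi$ by $O(1)$. The new matrix has the law of $D$ and is independent of $d_j$. Condition on $d_j$, and take a union bound over a $1/M_2$-net of $\Gamma(d_j)$ with $O(M_2)$ points. Then sum over $j$. ∎

**Proof of Lemma 8.** Take $\eta=1/20$. For unit $x\in\Pi$, define
$$H^\eta_\Pi(x)=\min\{h(x+v):\ v\perp\Pi,\ \|v\|\le\eta\}.$$
It equals $H_\Pi(x)$ on $\Omega_\eta$, and both lie in $[0,M_2]$. Hence $|\mathbb EH^\eta_\Pi(x)-\bar H(x)|\le1$. It is $2\sqrt{n_i}$-Lipschitz in $A$ and $2\sqrt{n_o}$-Lipschitz in $B$. Lemmas 4(a) and 12 give the claim with error $C(\sqrt{n_oL/M_1}+\sqrt{n_iL/r})$.

For the other term in the minimum, replace $\|A^Tc\|_1$ by $S\|Pc\|$ in the definition of $H^\eta_\Pi$. This changes its value by at most $2Z_A$, and its mean by at most $2\mathbb EZ_A\le4\mathcal E_i$. The new function depends only on $B$, so the same lemmas bound its deviations by $C\sqrt{n_oL/M_1}$. Finally, $Z_A\le\mathcal E_i$ with probability at least $1-2\delta$. Homogeneity extends both bounds to all $y\in\Pi_j$. ∎

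**Proof of Lemma 9.** Fix a small $\eta$, and put $\tau=\eta^{1/3}$. The estimates below hold far enough along the sequence, with constants independent of $\eta$.

*The gain from optimization concentrates.* Fix a split plane $\Pi$ and a unit $x\in\Pi$. In Case II, assume $\|Px\|\ge1/2$. Define
$$\tilde Q(x)=\max_{v\perp\Pi,\ \|v\|\le\eta}\ \sum_{l\text{ active}}\psi(d_l^Tx,d_l^Tv),\qquad\psi(s,t)=|s|-|s+t|.$$
Call $\tilde D$ *good* if $\sup_{\|c\|\le1}\|\tilde D^Tc\|_1\le CM_2/\sqrt{M_1}$ and at most $C\tau M_2$ of its columns have $|d_l^Tx|\le\tau/\sqrt{M_1}$. For an active column, the density of $d_l^Tx$ is at most $C\sqrt{M_1}$. By Lemma 4(b) and Hoeffding's inequality, $\tilde D$ is good except with probability $Ce^{-\tau^2M_2/C}$.

Given $v$, call $l$ *exceptional* if $|d_l^Tv|>\tau|d_l^Tx|$. This requires $|d_l^Tx|\le\tau/\sqrt{M_1}$ or $|d_l^Tv|>\tau^2/\sqrt{M_1}$. Since $\|v\|\le\tau^3$, a good matrix has at most $C\tau M_2$ exceptional indices.

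We always have $|\psi(s,t)-\psi(s',t')|\le2|s-s'|+|t-t'|$. If $|t|\le\tau|s|$ and $|t'|\le\tau|s'|$, the factor $2$ improves to $\tau$. Indeed, in that case $\psi(s,t)=-t\operatorname{sgn}s$, and $ss'\le0$ implies $|t|+|t'|\le\tau|s-s'|$.

Apply the weaker bound to indices that are exceptional for either of two good matrices, and the stronger bound to the rest. By Cauchy–Schwarz, $\tilde Q(x)$ is $C\sqrt{\tau M_2}$-Lipschitz on the set of good matrices. Extend it from this set with the same Lipschitz constant and with values in $[0,M_2]$. This changes its mean by $o(1)$. Lemma 4(a), applied to the extension, gives
$$\mathbb P\big[|\tilde Q(x)-\mathbb E\tilde Q(x)|>C\sqrt\tau\,\Delta\big]\le M_2^{-5}.\tag{11}$$

*Expansion near each data point.* Let $Q(x)=h(x)-H_\Pi^\eta(x)$. On $\Omega_\eta$,
$$H_\Pi(x)=\bar H(x)+X(x)-\big(Q(x)-\mathbb EQ(x)\big)+O(1).$$
In Case II, $Q=\tilde Q$ and $X=\tilde X$.

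In Case I, $|Q-\tilde Q|\le\eta K_A$ and $\mathbb EK_A\le4S=O(\Delta)$. By Markov's inequality, the centered versions of $Q$ and $\tilde Q$ differ uniformly by $O(\sqrt\eta\,\Delta)$, with probability at least $1-4\sqrt\eta$. On the unit circles of all the $\Pi_j$, the term $|X_A|$ is both $O_P(\sqrt{n_i})$ and $O_P(\sqrt{n_iL/r})$, by Lemmas 4(b,d) and 12. As in (5), it is $O_P((S\sqrt L)^{1/2})=o_P(\Delta)$.

In both cases, Lemmas 4(d) and 12 give $|\tilde X(d_j)|\le C\Delta$ and $|\tilde X(x)-\tilde X(d_j)|\le C\eta\Delta$ for all unit $x\in\Pi_j$ with $\|x-d_j\|\le\eta$, with probability $1-o(1)$. In Case II, these $x$ satisfy $\|Px\|\ge1/2$ by (9). Apply Lemma 12 to (11) as well. With probability $1-O(\sqrt\eta)-o(1)$, we obtain for all such $j$ and $x$
$$H_{\Pi_j}(x)=\bar H(x)+\tilde X(d_j)+O(\eta^{1/6}\Delta).\tag{12}$$
By homogeneity, (12) also holds at all points of $\Pi_j$ within distance $o(1)$ of $d_j$.

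*Minimization in the plane.* Use Lemma 8 with $\delta=\eta$. Its error $\xi=C\mathcal F$ is $O(\Delta)=o(R)$; in Case I this uses (5). A minimizer $y_j$ of (6) satisfies $H_{\Pi_j}(y_j)\le H_{\Pi_j}(d_j)\le\Lambda+\xi$. Lemma 5(c), with $R_-,S_-$, and (9) give $\|y_j-d_j\|=o(1)$ uniformly in $j$. By (12) and Lemma 5(b),
$$\phi(d_j)\ge\rho(R_-,S_-,\theta_j)+\tilde X(d_j)-O(\eta^{1/6}\Delta).$$
For an inlier, $\rho(R_\pm,S_\pm,0)=\Lambda$. For an outlier, (8) and (9) give
$$\Lambda-\rho(R_\pm,S_\pm,\theta_j)=S_\pm(1-\cos\theta_j)+(1+o(1))\frac{S_\pm^2\sin^2\theta_j}{2R_\pm}=G+O(\eta\Delta).$$

For the matching upper bound, evaluate (12) at a feasible point.

- For an inlier, use $d_j$, where $\bar H=\Lambda$.
- For an outlier in Case I, use $d_j$. Here $\bar H\le\Lambda-S_+(1-\cos\theta_j)=\Lambda-G+O(\eta\Delta)$.
- For an outlier in Case II, use the minimizer from Lemma 5(b) with $R_+,S_+$. By (9), that lemma applies and the minimizer is within $o(1)$ of $d_j$. Here $\bar H\le\rho(R_+,S_+,\theta_j)$.

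Thus $\phi(d_j)=\Lambda-G\,\mathbf 1\{d_j\text{ is an outlier}\}+\tilde X(d_j)+O(\eta^{1/6}\Delta)$ for all $j$, with probability $1-O(\sqrt\eta)-o(1)$. Divide by $\sigma$ and let $\eta\to0$. ∎

**Proof of Lemma 10.** (a) Monotonicity and nonnegativity are immediate. The bound $\sqrt{2\log s}$ holds for any $s$ standard Gaussian variables. Since $\kappa$ is Lipschitz, $\mathbb E(W_p(x)-W_p(y))^2\le C\|x-y\|^2$. Comparison with a linear Gaussian field, by Lemma 4(e), gives the bound $C\sqrt p$.

(b) With probability $1-o(1)$, all pairs $j\ne l$ have $|x_j^Tx_l|\le C\sqrt{L/p}=o(1)$. Since $\kappa(0)=0$, Lemma 4(e) then places $w$ within $o(\sqrt L)$ of the expected maximum of $s$ independent standard Gaussians. That expectation is $\sqrt{2\log s}+O(1)$. On the remaining event, use $0\le w\le\sqrt{2L}$.

(c) We use the self-bounding argument of [18]. The variance bound is trivial for $s=1$. For $s\ge2$, let $w_j$ be $w$ with $x_j$ omitted. For any $l\ne j$,
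$$0\le w-w_j\le\mathbb E_W\big(W_p(x_j)-W_p(x_l)\big)_+\le1.$$
The sum $\sum_j(w-w_j)$ is the conditional expected gap between the two largest values, so it is at most $2\sqrt{2\log s}$. The Efron–Stein inequality gives
$$\operatorname{Var}w\le\sum_j\mathbb E(w-w_j)^2\le2\sqrt{2\log s}.$$

Given the points, the maximum has variance at most one, by the Gaussian Poincaré inequality. Its total variance is thus at most $C\sqrt{\log2s}$. Split $qs$ points into $q$ blocks of size $s$. The largest centered block maximum has expectation at most the square root of the sum of the $q$ variances, which gives the last claim. ∎

**Proof of Lemma 11.** Fix an integer $q$. Cover $I$ by $q$ subsets of size $s'=\lceil s/q\rceil$, and let $J$ be one of them. For $j\in J$, write $Y_j=Y_j'+Y_j''$, where $Y_j''$ collects the centered terms of the active columns in $J$.

The term of column $j$ itself, if present, is $O(1/\sigma)$. Given $d_j$, there are at most $M_2/q$ other terms in $Y_j''$, and they are independent and centered. Lemma 4(d) gives $\max_{j\in J}|Y_j''|\le C\sqrt{L/q}+o(1)$ with probability $1-o(1)$.

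Now condition on the columns in $J$. We may assume that they satisfy (9) if they are outliers. The vector $(Y_j')_{j\in J}$ is a sum of independent centered vectors $z_l$, one for each active column outside $J$. Their coordinates have sub-Gaussian norm $O(M_2^{-1/2})$. Hence $\mathbb E\|z_l\|_\infty^3\le C(L/M_2)^{3/2}$, and the same holds for Gaussian vectors with the same covariances.

We apply Lindeberg's method to a smoothed maximum, as in [17]. The function $\Phi(y)=L^{-1}\log\sum_{j\in J}e^{Ly_j}$ is within one of $\max_jy_j$. Its third derivative in a direction $z$ is at most $8L^2\|z\|_\infty^3$ in absolute value. Replace the $z_l$ by their Gaussian counterparts one at a time. By Taylor's formula, $\mathbb E\Phi$ changes in total by
$$O\big(L^2M_2(L/M_2)^{3/2}\big)=o(1).$$
By Lemma 4(a), $\max_{j\in J}\pm Y_j'$ has conditional variance $O(1)$. Therefore
$$\max_{j\in J}\pm Y_j'=\mathbb E\max_{j\in J}N_j+O_P(1),$$
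where $N$ is centered Gaussian with the conditional covariance of $Y'$.

If $d$ is uniform on $\mathbb S^{p'-1}$ and $x,y\in\mathbb S^{p'-1}$, then polar decomposition of a Gaussian vector gives
$$\operatorname{Var}\big(|d^Tx|-|d^Ty|\big)=\frac{2(1-2/\pi)}{p'}\big(1-\kappa(x^Ty)\big).$$
So each active column outside $J$ contributes $\frac2{M_2}(1-\kappa(d_j^Td_{j'})+o(1))$ to $\mathbb E(N_j-N_{j'})^2$, uniformly in $j,j'$. For an active inlier, which occurs only in Case II, this uses $r\sim M_1$ and the fact that each $d_j$ is within $o(1)$ of a unit vector of $\mathcal U$.

There are $(1-O(1/q)-o(1))M_2$ such columns. Hence
$$\mathbb E(N_j-N_{j'})^2=2\big(1-\kappa(d_j^Td_{j'})\big)+O(1/q)+o(1).$$
Lemma 4(e), applied in both directions, compares $N$ with $(W_p(d_j))_{j\in J}$. Combined with the variance bound in Lemma 10(c), this yields
$$\max_{j\in J}\pm Y_j=\omega_p(s')+O(\sqrt{L/q})+o_P(\sqrt L).$$
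Since $s'\le s\le qs'$, Lemma 10(c) also gives $\omega_p(s')=\omega_p(s)+o(\sqrt L)$. Take the maximum over the $q$ subsets, and then let $q\to\infty$. ∎
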